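# NORM-COMPLEMENTARY SEQUENTIAL OPTIMALITY FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS AND AUGMENTED LAGRANGIAN METHODS WITH UNBOUNDED MULTIPLIER ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Haeser, Secchin, and Silva proved that feasible limit points of the augmented Lagrangian method, applied to a mathematical program with complementarity constraints, are approximately Clarke-stationary (AC-stationary). Their theorem confines the multiplier estimates to a box and assumes a generalized Kurdyka–Łojasiewicz (GKL) inequality. We improve it in three directions. First, under the same hypotheses the limit points satisfy a strictly stronger sequential condition, which yields C-stationarity under a constraint qualification strictly weaker than AC-regularity. Second, GKL holds automatically for continuously differentiable constraints that satisfy a Clarke-type relaxed constant positive linear dependence condition (C-RCPLD). Third, the box can be removed. Suppose that the classical method of multipliers, with the usual penalty update, generates a bounded sequence whose limit points are all feasible. If the constraints are analytic, or satisfy C-RCPLD at those points, then every limit point is AC-stationary. In the second case it is C-stationary, and the multipliers grow at most like the cube root of the penalty parameter. Examples show that this rate is attained, that the feasibility hypothesis cannot be omitted, and that GKL alone does not suffice without the box.

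**Key words.** mathematical programs with complementarity constraints, sequential optimality conditions, method of multipliers, safeguards, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 90C33, 90C46, 65K05

## 1. Introduction.

We study the *mathematical program with complementarity constraints*

$$\text{(MPCC)}\qquad \begin{aligned}&\min_x\ f(x)\\ &\text{s.t. } g(x)\le0,\quad h(x)=0,\\ &\qquad G(x)\ge0,\quad H(x)\ge0,\quad G_i(x)H_i(x)\le0,\ i=1,\dots,m,\end{aligned}$$

in which all functions are continuously differentiable on $\mathbb R^n$. Standard constraint qualifications (CQs) usually fail for this problem, and its minimizers need not be KKT points. Algorithms are therefore assessed through weak, Clarke, and Mordukhovich (W-, C-, and M-) stationarity; see [5, 21].

The Powell–Hestenes–Rockafellar (PHR) augmented Lagrangian method can be applied to (MPCC) as to any nonlinear program. Its *safeguarded* version, ALGENCAN [1], keeps the multiplier estimates in a fixed box. Izmailov, Solodov, and Uskov [16] showed that its feasible limit points are C-stationary under the linear independence condition MPCC-LICQ; see also [8]. Andreani, Haeser, Secchin, and Silva [5] introduced the approximate notions of AW-, AC-, and AM-stationarity. They proved that these limit points are AC-stationary when the infeasibility measure satisfies a generalized Kurdyka–Łojasiewicz (GKL) inequality. C-stationarity then follows under a CQ called AC-regularity.

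Much of the later progress changes the subproblems. Keeping the complementarity constraints in them leads to M-stationarity under weak CQs [2, 15, 17] and, in some circumstances, to B-stationarity [11]. A smoothed augmented Lagrangian is analyzed in [22]. Here we retain the smooth unconstrained PHR subproblems, solved to approximate first order stationarity. In that setting M-stationarity cannot be guaranteed (Example 5).

A second line of work relaxes the safeguard. For standard nonlinear programs, it is enough that the estimates $\bar\mu^k$ be $o(\rho_k)$, where $\rho_k$ is the penalty parameter. Conditional updates [13] achieve this. So do the elastic safeguards of Birgin, De Marchi, and Mehlitz [9], which enforce $\|\bar\mu^k\|^2=o(\rho_k)$ and give approximate KKT points. The classical method, which has no safeguard, is treated in [10] under a standard CQ of quasinormality type. For MPCCs, convergence of modified methods to global solutions without bounded multipliers is obtained in [20]. These results do not give AC-stationarity for the classical method, and the usual requirement $\bar\mu^k=o(\rho_k)$ is too weak for that purpose.

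*Example* 1. Fix $\omega>0$ and minimize $\omega^2x_1$ subject to $x_1\ge0$, $x_2\ge0$, $x_1x_2\le0$. Use the estimate $2\omega\sqrt\rho$ for the last constraint and zero for the others. The PHR function

$$\omega^2x_1+\frac1{2\rho}\left[(-\rho x_1)_+^2+(-\rho x_2)_+^2+(2\omega\sqrt\rho+\rho x_1x_2)_+^2\right]$$

is stationary at $(1,-\omega/\sqrt\rho)$. As $\rho\to\infty$, these points converge to $(1,0)$. This limit satisfies MPCC-LICQ, but it is not even W-stationary.

Thus any positive multiple of $\sqrt{\rho_k}$ may be too large. Our main result, Theorem 5.6, gives conditions under which the classical update stays below this threshold on its own. The contributions are as follows.

- We introduce the *norm-complementary approximate KKT* (NCAKKT) condition, which is strictly stronger than AC-stationarity. It holds under exactly the hypotheses of [5, Theorem 5.1], and it gives C-stationarity under a CQ strictly weaker than AC-regularity.
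- We introduce a primal-dual Łojasiewicz (PDL) inequality, which implies GKL. It holds for analytic and, more generally, definable constraints. It also holds for $C^1$ constraints under a condition, C-RCPLD, that is implied by both MPCC-CPLD and MPCC-RCRCQ. Under these CQs the GKL hypothesis of [5] can therefore be deleted.
- Under PDL, we prove AC-stationarity with no prescribed bound on the estimates. We require that their norm reach new maxima only through the first order update and, eventually, only near a compact set of feasible points. This covers every bounded, asymptotically feasible run of the classical method whose limit points satisfy PDL.

Section 2 recalls the stationarity concepts. Section 3 presents NCAKKT. Section 4 treats the associated CQs and the PDL inequality. Section 5 contains the convergence theorems and the examples that delimit them, and section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the supremum norm. For a mapping $q$ and an index set $S$, the columns of $\nabla q_S(x)$ are the gradients $\nabla q_j(x)$, $j\in S$. We write $a*b$ for the componentwise product and $a_+$ for the positive part. The letter $C$ denotes a positive constant whose value may change between occurrences.

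## 2. Exact and approximate stationarity for MPCCs.

Viewed as a nonlinear program, (MPCC) has the constraint mapping

$$c=(g,\,h,\,-G,\,-H,\,G*H):\mathbb R^n\to\mathbb R^p.$$

Let $\Lambda$ be the cone of vectors $\mu=(\mu^g,\mu^h,\mu^G,\mu^H,\mu^0)$ whose blocks other than $\mu^h$ are nonnegative, and let $\Pi$ be the projection onto $\Lambda$. Put

$$v(x)=\Pi(c(x)),\qquad \Phi(x)=\tfrac12\|v(x)\|^2 .$$

Then $x$ is feasible exactly when $v(x)=0$, and $\nabla\Phi(x)=\nabla c(x)v(x)$. The *GKL inequality* [5, 7] holds at a feasible $x^*$ if, for every $\eta>0$, we have $\Phi(x)\le\eta\|\nabla\Phi(x)\|$ for all $x$ near $x^*$.

Fix a feasible $x^*$. Let $I_g$, $I_G$, and $I_H$ index the components of $g$, $G$, and $H$ that vanish at $x^*$, and let $I_0=I_G\cap I_H$. Define

$$F=(g_{I_g},\,h,\,-G_{I_G},\,-H_{I_H}),$$

so that $F(x^*)=0$. We split its index set as $A=E\cup J$. The set $E$ corresponds to $h$, $G_{I_G\setminus I_0}$, and $H_{I_H\setminus I_0}$, and $J$ corresponds to $g_{I_g}$, $G_{I_0}$, and $H_{I_0}$.

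A vector $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)\in\mathbb R^A$ has *W-signs* if $\lambda^g\ge0$. It has *C-signs* if it belongs to the closed cone

$$\mathcal C=\{\lambda\in\mathbb R^A\mid \lambda^g\ge0,\ \lambda_i^G\lambda_i^H\ge0\ \ \forall i\in I_0\}.$$

It has *M-signs* if, in addition, $\lambda_i^G$ and $\lambda_i^H$ are not both negative for any $i\in I_0$.

**Definition 2.1** (see [5]). *The point $x^*$ is W-, C-, or M-stationary if $\nabla f(x^*)+\nabla F(x^*)\lambda=0$ for some $\lambda$ with the corresponding signs. It is AW-, AC-, or AM-stationary if $\nabla f(x^k)+\nabla F(x^k)\lambda^k\to0$ for some $x^k\to x^*$ and some $\lambda^k$ with the corresponding signs.*

In [5, Definitions 3.2 and 3.3] the sign and complementarity requirements are imposed only in the limit. The two formulations are equivalent, because the requirements become exact after a vanishing change of the multipliers.

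Let $K^{\rm AC}(x)=\nabla F(x)\,\mathcal C$. The point $x^*$ is *AC-regular* [5] if every limit of vectors $\omega^k\in K^{\rm AC}(x^k)$, with $x^k\to x^*$, lies in $K^{\rm AC}(x^*)$.

## 3. A sequential optimality condition with complementarity in norm.

For $x\in\mathbb R^n$ and $\mu\in\Lambda$, define the residual $r(x,\mu)\in\mathbb R^p$ by

$$r_j(x,\mu)=\begin{cases}c_j(x)&\text{if }\mu_j\ne0,\\ v_j(x)&\text{if }\mu_j=0.\end{cases}$$

It is unchanged when $\mu$ is multiplied by a positive number, and $\mu^tc(x)=\mu^tr(x,\mu)$. With $\sigma=\|r(x,\mu)\|$, we have

$$\|v(x)\|\le\sigma,\qquad c_j(x)\le\sigma\ \ \forall j,\qquad |c_j(x)|\le\sigma\ \text{ if }\mu_j\ne0. \tag{3.1}$$

**Definition 3.1.** *A feasible $x^*$ is an* NCAKKT *point if there are $x^k\to x^*$ and $\mu^k\in\Lambda$ such that $\nabla f(x^k)+\nabla c(x^k)\mu^k\to0$ and*

$$(1+\|\mu^k\|)\,\|r(x^k,\mu^k)\|\to0. \tag{3.2}$$

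The complementary approximate KKT (CAKKT) condition of [7] asks only that $\mu_j^kc_j(x^k)\to0$ for each $j$, and it does not imply AC-stationarity [5, Example 1]. Condition (3.2) also controls the product of one constraint's multiplier with another constraint's residual. Products of norms of this kind are familiar from fuzzy sum rules in variational analysis [12].

**Theorem 3.2.** *Every local minimizer of* (MPCC) *is an NCAKKT point.*

*Proof.* We use the penalty argument of [7]. Take a closed ball centered at $x^*$ in which $x^*$ is optimal, and let $x^k$ minimize $f(x)+\|x-x^*\|^2+k\Phi(x)$ over it. Then

$$f(x^k)+\|x^k-x^*\|^2+k\Phi(x^k)\le f(x^*).$$

Every limit point of $\{x^k\}$ is therefore feasible and equal to $x^*$, and so $k\Phi(x^k)\to0$. Put $\mu^k=kv(x^k)$. For large $k$ we have $\nabla f(x^k)+\nabla c(x^k)\mu^k=-2(x^k-x^*)$. Since $r(x^k,\mu^k)=v(x^k)$, (3.2) holds. ∎

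### 3.1. Comparison with AC-stationarity.

Given $x$ and $\mu\in\Lambda$, set

$$\lambda^g=\mu^g,\quad\lambda^h=\mu^h,\quad\lambda^G=\mu^G-\mu^0*H(x),\quad\lambda^H=\mu^H-\mu^0*G(x), \tag{3.3}$$

and let $\lambda\in\mathbb R^A$ collect the components indexed by $A$.

**Lemma 3.3.** *Let $x^*$ be feasible. There are $\delta,C>0$ such that the following statements hold whenever $\|x-x^*\|\le\delta$, $\mu\in\Lambda$, and $\sigma=\|r(x,\mu)\|\le\delta$.*

1. *We have $\mu_j=0$ if $c_j(x^*)<0$, and $\|F_E(x)\|\le C\sigma$.*
2. *Setting some components of $\lambda_J$ to zero produces $\hat\lambda\in\mathcal C$ with*
$$\|\lambda-\hat\lambda\|+\|\nabla c(x)\mu-\nabla F(x)\hat\lambda\|\le C\|\mu\|\sigma.$$

*Proof.* For small $\delta$, $c_j(x^*)<0$ implies $c_j(x)<-\delta$, and hence $\mu_j=0$ by (3.1). If $G_i(x^*)>0$, then (3.1) gives $-\sigma\le H_i(x)\le\sigma/G_i(x)$. Thus $|H_i(x)|\le C\sigma$ and $|\lambda_i^G|=\mu_i^0|H_i(x)|\le C\|\mu\|\sigma$. The case $H_i(x^*)>0$ is symmetric. As $\|h(x)\|\le\sigma$, item 1 follows. Moreover,

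$$\nabla c(x)\mu=\nabla g(x)\lambda^g+\nabla h(x)\lambda^h-\nabla G(x)\lambda^G-\nabla H(x)\lambda^H,$$

so $\|\nabla c(x)\mu-\nabla F(x)\lambda\|\le C\|\mu\|\sigma$.

Now let $i\in I_0$ violate the C-signs, say $\lambda_i^H<0<\lambda_i^G$. If $G_i(x)\le\sigma$, then $|\lambda_i^H|\le\mu_i^0G_i(x)\le\|\mu\|\sigma$. Otherwise $\mu_i^G=0$ by (3.1), and $\lambda_i^G=-\mu_i^0H_i(x)\le\|\mu\|\sigma$. In each offending pair we may therefore set to zero a component of modulus at most $\|\mu\|\sigma$. ∎

**Theorem 3.4.** *NCAKKT implies CAKKT and AC-stationarity.*

*Proof.* The first implication follows from (3.1). For the second, apply Lemma 3.3 to $(x^k,\mu^k)$ and use (3.2). ∎

Example 2 below shows that even an AM-stationary CAKKT point need not be NCAKKT.

## 4. From NCAKKT to exact C-stationarity.

Let $K^{\rm NC}(x^*)$ be the set of limits of $\nabla c(x^k)\mu^k$, taken over all sequences $x^k\to x^*$ and $\mu^k\in\Lambda$ that satisfy (3.2).

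**Definition 4.1.** *A feasible $x^*$ is* NC-regular *if $K^{\rm NC}(x^*)\subset K^{\rm AC}(x^*)$.*

**Theorem 4.2.** *A feasible $x^*$ is NC-regular if and only if NCAKKT at $x^*$ implies C-stationarity for every continuously differentiable objective. AC-regularity implies NC-regularity.*

*Proof.* NCAKKT means $-\nabla f(x^*)\in K^{\rm NC}(x^*)$, and C-stationarity means $-\nabla f(x^*)\in K^{\rm AC}(x^*)$. Linear objectives realize every gradient, which proves the equivalence. The last assertion follows from item 2 of Lemma 3.3. ∎

### 4.1. Relations with other MPCC-CQs.

*Example* 2 (NC-regularity does not imply AC-regularity). Let $G(x)=x_1$, $H(x)=x_2$, $h(x)=x_1x_2$, $f(x)=x_1-x_2$, and $x^*=0$. Take $x^k=(1/k,-1/k)$, the multiplier $k$ for $h$, and all other multipliers zero. These sequences show that $x^*$ is AM-stationary and CAKKT. It is not C-stationary, so AC-regularity fails.

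On the other hand, $\nabla c(x)\mu=-(a,b)$, where

$$a=\mu^G-\nu x_2,\qquad b=\mu^H-\nu x_1,\qquad \nu=\mu^0+\mu^h.$$

Let $\sigma=\|r(x,\mu)\|$ and suppose that $b<-|\nu|\sigma$. Then $\nu x_1>|\nu|\sigma$. By (3.1), $x_1>\sigma$, $\nu>0$, and $\mu^G=0$, so that $a\le|\nu|\sigma$. The same holds with $a$ and $b$ interchanged. Under (3.2) we have $|\nu|\sigma\to0$, so every limit of $(a,b)$ satisfies $ab\ge0$. Hence $x^*$ is NC-regular, and by Theorem 4.2 it is not an NCAKKT point.

The next condition is MPCC-RCPLD, as stated in [5, Definition 4.7], with C-signs in place of M-signs.

**Definition 4.3.** *A feasible $x^*$ satisfies* C-RCPLD *if there is $E_0\subset E$ such that, for all $x$ in a neighborhood of $x^*$,*

i. *the columns of $\nabla F_{E_0}(x)$ form a basis of the range of $\nabla F_E(x)$;*

ii. *if $0\ne z\in\mathcal C$, $z_{E\setminus E_0}=0$, and $\nabla F(x^*)z=0$, then the gradients $\nabla F_j(x)$, $j\in E_0\cup\{j\in J\mid z_j\ne0\}$, are linearly dependent.*

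MPCC-RCRCQ requires $\nabla F_{E\cup S}$ to have constant rank near $x^*$ for every $S\subset J$. MPCC-CPLD requires that, whenever $z\neq0$ has W-signs and $\nabla F(x^*)z=0$, the gradients indexed by the support of $z$ remain dependent near $x^*$. Each implies C-RCPLD, with $E_0$ indexing any basis at $x^*$. In particular, C-RCPLD covers MPCC-LICQ, MPCC-MFCQ, and affine $g,h,G,H$.

The following lemma is a Carathéodory reduction, as in [4, Lemma 1], that also controls the scalar $\lambda^tF(x)$. The functional dependence argument comes from the study of CPLD in [6].

**Lemma 4.4.** *Suppose that $x^*$ satisfies C-RCPLD. For every $x$ near $x^*$ and every $\lambda\in\mathcal C$, there is $\tilde\lambda\in\mathcal C$ such that*

1. *$\nabla F(x)\tilde\lambda=\nabla F(x)\lambda$ and $\|\tilde\lambda\|\le C\|\nabla F(x)\lambda\|$;*
2. *$\tilde\lambda_j$ lies between $0$ and $\lambda_j$ for each $j\in J$;*
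3. *$|(\lambda-\tilde\lambda)^tF(x)|\le o(1)\big(\|\lambda\|\,\|F_E(x)\|+\sum_{j\in J}|\lambda_jF_j(x)|\big)$.*

*Here $C$ is independent of $(x,\lambda)$, and $o(1)\to0$ as $x\to x^*$, uniformly in $\lambda$.*

*Proof.* We begin with an observation. Suppose that $\nabla F_S(x^*)$ has independent columns, $j\notin S$, and $\nabla F_j(x)$ lies in the range of $\nabla F_S(x)$ for all $x$ near $x^*$. Complete $F_S$ to a $C^1$ coordinate system. The derivatives of $F_j$ in the added coordinates vanish, so locally $F_j=\Theta(F_S)$, with $\Theta$ of class $C^1$ and $\Theta(0)=0$. Define $z(x)\in\mathbb R^A$ by $z_j(x)=1$ and $z_S(x)=-\nabla\Theta(F_S(x))$, with zeros elsewhere. Then $z(\cdot)$ is continuous and

$$\nabla F(x)z(x)=0,\qquad |z(x)^tF(x)|\le o(1)\|F_S(x)\|. \tag{4.1}$$

If $S$ is empty, this says that $F_j$ vanishes near $x^*$.

For each $j\in E\setminus E_0$, apply the observation with $S=E_0$ and subtract $\lambda_jz(x)$ from $\lambda$. We obtain $w$ with $w_{E\setminus E_0}=0$, $w_J=\lambda_J$, and $\nabla F(x)w=\nabla F(x)\lambda$. Also, $|(\lambda-w)^tF(x)|\le o(1)\|\lambda\|\|F_E(x)\|$.

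We now reduce $w$ repeatedly. Consider the closed cone

$$P=\{z\in\mathbb R^A\mid z_{E\setminus E_0}=0,\ z_j\in\mathbb R_+w_j\ \ \forall j\in J\}\subset\mathcal C.$$

It contains $w$ and depends only on the signs of $w_J$. There are finitely many such cones, so the constants and neighborhoods below can be chosen uniformly.

*Case* 1. $P\cap\ker\nabla F(x^*)=\{0\}$. By compactness, $\|z\|\le C\|\nabla F(x)z\|$ for all $z\in P$ and all $x$ near $x^*$. We stop with $\tilde\lambda=w$.

*Case* 2. Otherwise, fix for this cone a nonzero $z\in P\cap\ker\nabla F(x^*)$ whose support $S_0$ in $J$ is minimal. By condition i, $S_0\ne\emptyset$. Pick $j_0\in S_0$ and put $S=E_0\cup(S_0\setminus\{j_0\})$.

The columns of $\nabla F_S(x^*)$ are independent. Indeed, a nonzero kernel vector $z'$ supported on $S$ would have $z'_{S_0}\ne0$. Let $t$ be a number of least modulus for which $z_j-tz'_j=0$ for some $j\in S_0$. Then $z-tz'$ would be a kernel vector in $P$ with a nonzero $j_0$th component and a smaller support in $J$, contradicting minimality.

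By condition ii, the observation applies to $S$ and $j_0$. After scaling, it gives $z(x)$ satisfying (4.1) and $z(x^*)=z$. Near $x^*$ we have $z_j(x)/z_j\ge1/2$ for $j\in S_0$. Replace $w$ by

$$w-tz(x),\qquad t=\min_{j\in S_0}\ w_j/z_j(x)>0.$$

This preserves $\nabla F(x)w$, moves each component in $S_0$ toward zero without changing its sign, and annihilates at least one of them. Since $t\le C|\lambda_j|$ for every $j\in S_0$, (4.1) shows that the change in $w^tF(x)$ obeys the bound in item 3.

Case 1 is reached after at most $|J|$ reductions. ∎

Item 1 and the closedness of $\mathcal C$ show that C-RCPLD implies AC-regularity, and therefore NC-regularity.

### 4.2. A primal-dual Łojasiewicz inequality.

GKL concerns $\nabla c(x)\mu$ only for $\mu=v(x)$. With unbounded estimates, the multipliers need not be nearly parallel to $v(x)$, so we need an inequality that covers other directions.

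**Definition 4.5.** *The* PDL inequality *holds at a feasible $x^*$ if, for every $\eta>0$, there is $\delta>0$ such that*

$$\mu^tc(x)\le\eta\|\nabla c(x)\mu\|+\eta\|\mu\|\,\|r(x,\mu)\| \tag{4.2}$$

*whenever $\mu\in\Lambda$, $\|x-x^*\|\le\delta$, and $\|r(x,\mu)\|\le\delta$. It holds* with exponent $\alpha\in(0,1)$ *if, for every $\eta>0$, there are $\delta,C>0$ such that all such pairs satisfy*

$$\mu^tc(x)\le C\|r(x,\mu)\|^\alpha\|\nabla c(x)\mu\|+\eta\|\mu\|\,\|r(x,\mu)\|. \tag{4.3}$$

The second property implies the first. Taking $\mu=v(x)$ in (4.2) gives $2(1-\eta)\Phi(x)\le\eta\|\nabla\Phi(x)\|$, so PDL implies GKL.

**Theorem 4.6.** *C-RCPLD implies PDL with exponent $1/2$.*

*Proof.* By homogeneity, assume that $\|\mu\|=1$. Put $\sigma=\|r(x,\mu)\|\le1$. Below, $o(1)$ is a nonnegative quantity that tends to zero, uniformly in $\mu$, as $(x,\sigma)\to(x^*,0)$. All functions are evaluated at $x$.

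Let $\lambda$ and $\hat\lambda$ be as in Lemma 3.3. For $i\in I_0$, put $\chi_i=\mu_i^0G_iH_i$. By (3.1), $|\chi_i|\le\sigma$. If $\chi_i<0$, one of $G_i,H_i$ lies in $[-\sigma,0)$ and the other tends to zero. Hence

$$\chi_i\ge-o(1)\sigma. \tag{4.4}$$

We also have $-\lambda_i^GG_i=-\mu_i^GG_i+\chi_i$, and likewise for $H_i$. It follows that

$$|\lambda_jF_j|\le2\sigma\qquad\forall j\in J. \tag{4.5}$$

Let $Q=\{j\in J\mid\lambda_j\ne0,\ |F_j|>\sqrt\sigma\}$. By (3.1), $Q$ contains no index of $g$. It contains at most one index from each pair $(G_i,H_i)$, because $G_i,H_i\ge-\sigma$ and $G_iH_i\le\sigma$. If $j\in Q$ corresponds to $G_i$, then $\mu_i^G=0$ and $\lambda_jF_j=\chi_i$. The same holds for $H_i$.

A pair $i\in I_0$ contributes

$$-\mu_i^GG_i-\mu_i^HH_i+\chi_i=-\lambda_i^GG_i-\lambda_i^HH_i-\chi_i$$

to $\mu^tc$. If one of its indexes is in $Q$, that term cancels with $-\chi_i$. Otherwise we bound $-\chi_i$ by (4.4). A pair with $G_i(x^*)>0$ contributes exactly $-\lambda_i^HH_i$, and the case $H_i(x^*)>0$ is symmetric. Since $\|\lambda-\hat\lambda\|\le C\sigma$ and $F\to0$, we obtain

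$$\mu^tc\le\sum_{j\in A\setminus Q}\hat\lambda_jF_j+o(1)\sigma. \tag{4.6}$$

Apply Lemma 4.4 to $\hat\lambda$. By Lemma 3.3 and (4.5), the resulting $\tilde\lambda$ satisfies

$$\|\tilde\lambda\|\le C(\|\nabla c\,\mu\|+\sigma),\qquad|(\hat\lambda-\tilde\lambda)^tF|\le o(1)\sigma.$$

For $j\in Q$, the number $(\hat\lambda_j-\tilde\lambda_j)F_j$ equals $t\chi_i$ for some $t\in[0,1]$, so it is at least $-o(1)\sigma$. Consequently,

$$\sum_{j\in A\setminus Q}(\hat\lambda_j-\tilde\lambda_j)F_j\le o(1)\sigma,$$

and (4.6) remains valid with $\tilde\lambda$ in place of $\hat\lambda$. Finally, each $j\in A\setminus Q$ has $\tilde\lambda_j=0$ or $|F_j|\le C\sqrt\sigma$. Therefore

$$\mu^tc\le C\sqrt\sigma\,(\|\nabla c\,\mu\|+\sigma)+o(1)\sigma\le C\sqrt\sigma\,\|\nabla c\,\mu\|+o(1)\sigma.\qquad∎$$

PDL also holds for a large class of constraints without any CQ. We use three standard facts about o-minimal structures on the real field [14].

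- Every point in the closure of a definable set is the limit of a definable curve in that set.
- A definable function on $(0,\varepsilon)$ is $C^1$, monotone, and of constant sign on some smaller interval $(0,\varepsilon')$.
- In a polynomially bounded structure, a definable function that tends to zero at $0^+$ is $O(t^\alpha)$ for some $\alpha>0$.

Semialgebraic functions, and restrictions of analytic functions on $\mathbb R^n$ to bounded balls, are definable in a polynomially bounded structure. The proof below follows the curve selection approach to gradient inequalities; compare [19].

**Theorem 4.7.** *Let $X$ be a compact set of feasible points, contained in an open ball on which $c$ is definable in an o-minimal structure. Then PDL holds at every point of $X$. If the structure is polynomially bounded, it holds with an exponent common to all these points.*

*Proof.* Choose a closed ball $B$, inside the given open ball, that contains $X$ in its interior. For $t>0$, let $\psi(t)\in[0,1]$ be the supremum of zero and the quotients

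$$\frac{\mu^tc(x)}{\|\nabla c(x)\mu\|+\|r(x,\mu)\|},\qquad x\in B,\quad\mu\in\Lambda,\quad\|\mu\|=1,\quad0<\|r(x,\mu)\|\le t.$$

This function is definable. Since $\mu^tc(x)=0$ when $r(x,\mu)=0$, both assertions follow once we show that $\psi(t)\to0$ as $t\downarrow0$.

Suppose not. Then, for some $\eta>0$, the bounded definable set of triples $(x,\mu,y)$ satisfying

$$x\in B,\quad\mu\in\Lambda,\quad\|\mu\|=1,\quad y=r(x,\mu),\quad\mu^ty>\eta(\|\nabla c(x)\mu\|+\|y\|) \tag{4.7}$$

has a closure point with $y=0$. Select a definable curve $(x(t),\mu(t),y(t))$, $0<t<\varepsilon$, in this set with $y(t)\to0$. By (4.7), $y(t)\ne0$. After reducing $\varepsilon$, all coordinates are $C^1$, monotone, and of constant sign, and $y'(t)\ne0$. In particular, $\|x'\|$ and $\|y'\|$ are integrable.

For each $j$, either $\mu_j\equiv0$ or $y_j(t)\equiv c_j(x(t))$. Hence $\mu^ty'=(\nabla c(x)\mu)^tx'$. The bounded definable function $y'/\|y'\|$ has a limit $e$ at $0^+$, and

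$$y(t)=\int_0^ty'=(e+o(1))\int_0^t\|y'\|.$$

Thus $y/\|y\|\to e$ as well. Now (4.7) gives, for small $t$,

$$\frac\eta2\|y'\|\le\mu^ty'\le\|\nabla c(x)\mu\|\,\|x'\|\le\frac1\eta\|y\|\,\|x'\|.$$

So $\log\|y(t)\|$ has an integrable derivative near zero. This contradicts $y(t)\to0$. ∎

## 5. Algorithmic consequences.

### 5.1. Augmented Lagrangian methods with controlled estimates.

The PHR augmented Lagrangian of (MPCC) is

$$L_\rho(x,\bar\mu)=f(x)+\frac1{2\rho}\|\Pi(\bar\mu+\rho c(x))\|^2.$$

**Algorithm 5.1.** Choose $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, $\bar\mu^1\in\mathbb R^p$, and $\{\varepsilon_k\}\subset[0,1]$ with $\varepsilon_k\to0$. For $k=1,2,\dots$, perform the following steps.

*Step* 1. Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\bar\mu^k)\|\le\varepsilon_k$. Put
$$\mu^k=\Pi(\bar\mu^k+\rho_kc(x^k)),\qquad y^k=(\mu^k-\bar\mu^k)/\rho_k.$$

*Step* 2. Set $\rho_{k+1}=\rho_k$ if $k>1$ and $\|y^k\|_\infty\le\tau\|y^{k-1}\|_\infty$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

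*Step* 3. Choose $\bar\mu^{k+1}\in\mathbb R^p$.

Restricting the estimates to a fixed box in $\Lambda$ gives ALGENCAN as analyzed in [5]. The choice $\bar\mu^{k+1}=\mu^k$ gives the *classical method*. Using another norm in Step 2 would change only a constant in Lemma 5.5.

If $j$ indexes an equality or $\mu_j^k\ne0$, then $y_j^k=c_j(x^k)$. Otherwise $c_j(x^k)\le y_j^k$. Hence

$$\|\nabla f(x^k)+\nabla c(x^k)\mu^k\|\le\varepsilon_k,\qquad\|r(x^k,\mu^k)\|\le\|y^k\|,\qquad(\mu^k)^tc(x^k)=(\mu^k)^ty^k. \tag{5.1}$$

Since $\Pi$ is nonexpansive,

$$\|\mu^k-\rho_kv(x^k)\|\le\|\bar\mu^k\|,\qquad\rho_k\|y^k\|\le\|\mu^k\|+\|\bar\mu^k\|\le\rho_k\|v(x^k)\|+2\|\bar\mu^k\|. \tag{5.2}$$

In particular, along any subsequence on which $\rho_k\to\infty$,

$$\|\mu^k\|+\|\bar\mu^k\|=o(\rho_k^{1/2})\quad\Longrightarrow\quad(1+\|\mu^k\|)\|y^k\|\to0. \tag{5.3}$$

**Lemma 5.1.** *Let $X$ be a compact set of feasible points that satisfy PDL. For all $\theta,a>0$, there is $\delta>0$, independent of the run, such that*

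$$\|\mu^k\|\le(1+\theta)\|\bar\mu^k\|+a\rho_k^\beta\quad\text{whenever}\quad\operatorname{dist}(x^k,X)\le\delta,\ \ \|y^k\|\le\delta, \tag{5.4}$$

*with $\beta=1/2$. If PDL holds with exponent $\alpha$ throughout $X$, then for every $\theta>0$ there are $a,\delta>0$ such that* (5.4) *holds with $\beta=(1-\alpha)/(2-\alpha)$.*

*Proof.* Let $D=1+\max\{\|\nabla f(x)\|\mid\operatorname{dist}(x,X)\le1\}$. Take $\eta\in(0,1/2]$ with $(1-2\eta^2)^{-1/2}\le1+\theta$. By a finite covering of $X$, there is $\delta\le1$ such that (4.2), or (4.3), holds whenever $\operatorname{dist}(x,X)\le\delta$ and $\|r(x,\mu)\|\le\delta$. Dropping the index $k$, we obtain from (5.1)

$$\mu^ty\le b+\eta\|\mu\|\|y\|,$$

where $b=\eta D$ in the first case and $b=CD\|y\|^\alpha$ in the second. Since $\bar\mu=\mu-\rho y$,

$$\|\bar\mu\|^2=\|\mu\|^2-2\rho\,\mu^ty+\rho^2\|y\|^2\ge(1-2\eta^2)\|\mu\|^2+\tfrac12\rho^2\|y\|^2-2\rho b.$$

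Consequently,

$$\|\mu\|^2\le(1+\theta)^2\|\bar\mu\|^2+(4\rho b-\rho^2\|y\|^2)_+.$$

In the first case, choose $\eta$ so that also $4\eta D\le a^2$. In the second, the substitution $\|y\|=\rho^{-1/(2-\alpha)}u$ bounds the last term by $\rho^{2\beta}\max_{u\ge0}(4CDu^\alpha-u^2)$. ∎

**Theorem 5.2.** *Suppose that a subsequence $\{x^k\}_{k\in K}$ generated by Algorithm* 5.1 *converges to a feasible $x^*$, and that one of the following holds:*

(a) *$\{\bar\mu^k\}_{k\in K}$ is bounded and GKL holds at $x^*$;*

(b) *$\lim_{k\in K}\|\bar\mu^k\|^2/\rho_k=0$ and PDL holds at $x^*$.*

*Then $x^*$ is an NCAKKT point, with the sequences $\{(x^k,\mu^k)\}_{k\in K}$. In particular, it is AC-stationary, and it is C-stationary if it is NC-regular.*

*Proof.* By (5.1) and Theorems 3.4 and 4.2, it suffices to show that $(1+\|\mu^k\|)\|y^k\|\to0$ on $K$. If $\{\rho_k\}$ is bounded, then $y^k\to0$ by Step 2, and $\mu^k=\bar\mu^k+\rho_ky^k$ is bounded on $K$. So assume that $\rho_k\to\infty$.

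In case (a) we argue as in [5, 7]. By (5.1) and (5.2), $\rho_k\nabla\Phi(x^k)$ is bounded on $K$. GKL gives $\rho_k\Phi(x^k)\to0$, and then (5.2) gives $\|\mu^k\|=o(\rho_k^{1/2})$.

In case (b), (5.2) gives $y^k\to0$ on $K$. Lemma 5.1, with $X=\{x^*\}$, $\theta=1$, and $a$ arbitrary, again gives $\|\mu^k\|=o(\rho_k^{1/2})$.

In both cases (5.3) applies. ∎

Case (a) contains [5, Theorem 5.1 and Corollary 5.2], and Example 2 shows that it strengthens both strictly. Together, the two cases cover the elastic safeguards of [9] under PDL. Theorem 4.6 yields the following consequence.

**Corollary 5.3.** *A feasible limit point of ALGENCAN that satisfies C-RCPLD, in particular MPCC-CPLD or MPCC-RCRCQ, is C-stationary. No Łojasiewicz inequality needs to be assumed.*

If estimates of arbitrary sign are allowed, as in [9], the conclusion of case (b) cannot be improved. For converse results on the safeguarded method in nonlinear programming, see [3].

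**Theorem 5.4.** *Every NCAKKT point $x^*$ is the limit of a run of Algorithm* 5.1*, for suitable $\varepsilon_k$ and $\bar\mu^k\in\mathbb R^p$, in which $\|\bar\mu^k\|^2/\rho_k\to0$ along a subsequence.*

*Proof.* If $\nabla f(x^*)=0$, take $x^k=x^*$ and $\bar\mu^k=0$. Otherwise, let $(z^l,\nu^l)$ be NCAKKT sequences. For large $l$ we have $\nabla c(z^l)\nu^l\ne0$. After an arbitrarily small perturbation of $z^l$, we may therefore assume that $r^l=r(z^l,\nu^l)\ne0$. Put $t_l=(1+\|\nu^l\|)/\|r^l\|$, which tends to infinity.

We build the run in stages. At each stage, select a larger index $l$ for which $t_l$ exceeds the current penalty parameter. Use $x^k=z^l$ and $\bar\mu^k=\nu^l-\rho_kr^l$, up to and including the first iteration with $\rho_k\ge t_l$. Then $\mu^k=\nu^l$ and $y^k=r^l$, so Step 1 holds with vanishing tolerances. The test in Step 2 fails from the second iteration of the stage onward, so the stage ends. At its last iteration, $t_l\le\rho_k<\gamma t_l$, and

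$$\|\bar\mu^k\|^2/\rho_k\le(1+\gamma)^2(1+\|\nu^l\|)\|r^l\|\to0.\qquad∎$$

### 5.2. Methods without safeguards.

Fix $R\ge0$ and put $M_k=\max\{R,\|\bar\mu^1\|,\dots,\|\bar\mu^k\|\}$. We now ask only that

$$\|\bar\mu^{k+1}\|\le\max\{M_k,\|\mu^k\|\}. \tag{5.5}$$

Call $k$ a *record iteration* if $M_{k+1}>M_k$. At such an iteration,

$$M_{k+1}\le\|\mu^k\|\le M_k+\rho_k\|y^k\|. \tag{5.6}$$

The classical method satisfies (5.5). So does ALGENCAN, which has no record iterations when $R$ is large.

The next lemma groups the iterations by their penalty parameter. Conn, Gould, and Toint [13] used this device to obtain $\bar\mu^k=o(\rho_k)$ for their conditional update.

**Lemma 5.5.** *For each $\beta\in(0,1]$, there are $\theta_\beta\in(0,1]$ and $C_\beta>0$, depending only on $\beta,\gamma,\tau$, and $p$, with the following property. Suppose that* (5.5) *holds, that $\rho_k\to\infty$, and that, for some $a\ge0$,*

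$$\|\mu^k\|\le(1+\theta_\beta)M_k+a\rho_k^\beta \tag{5.7}$$

*at all but finitely many record iterations. Then $\limsup_kM_k/\rho_k^\beta\le C_\beta a$.*

*Proof.* Choose an integer $N\ge1$ so large, and then $\theta=\theta_\beta$ so small, that

$$\kappa=(1+\theta)^{N+1}(1+3\zeta)\gamma^{-\beta}<1,\qquad\text{where }\ \zeta=\frac{\sqrt p\,\tau^N}{1-\tau}.$$

Let $\{s,\dots,e\}$ be a maximal block of iterations with the same penalty parameter $\rho$, late enough for (5.7) to apply. Put $b=a\rho^\beta$, and let $k_1<\dots<k_l$ be the record iterations in the block. If there are any, then $M_{k_1}=M_s$, and (5.2) and (5.7) give $\rho\|y^{k_1}\|\le3M_s+b$.

The test in Step 2 succeeds at every iteration of the block except $e$. Thus

$$\rho\|y^{k_i}\|\le\sqrt p\,\tau^{i-1}(3M_s+b),\qquad i<l.$$

By (5.6), the records with $N<i<l$ together increase $M$ by at most $\zeta(3M_s+b)$. There are at most $N+1$ other records, and each satisfies $M_{k+1}\le(1+\theta)M_k+b$. Therefore, whatever the length of the block,

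$$M_{e+1}\le(1+\theta)^{N+1}\big[(1+3\zeta)M_s+(N+1+\zeta)b\big].$$

Since $\rho_{e+1}=\gamma\rho$,

$$\frac{M_{e+1}}{\rho_{e+1}^\beta}\le\kappa\frac{M_s}{\rho_s^\beta}+(N+1+\zeta)a.$$

Along the first iterations of the blocks, the upper limit of $M_k/\rho_k^\beta$ is therefore at most $(N+1+\zeta)a/(1-\kappa)$. Within a block, $M_k/\rho_k^\beta\le\gamma^\beta M_{e+1}/\rho_{e+1}^\beta$. We may take $C_\beta=\gamma^\beta(N+1+\zeta)/(1-\kappa)$. ∎

We can now prove the main result.

**Theorem 5.6.** *Let $X$ be a compact set of feasible points that satisfy PDL. There is a neighborhood $\mathcal N$ of $X$, depending only on the problem, $X$, $\gamma$, and $\tau$, with the following property. Suppose that a run of Algorithm* 5.1 *obeys* (5.5)*, and that all but finitely many record iterations belong to $T=\{k\mid x^k\in\mathcal N\}$. Then the following statements hold.*

1. *Either $\{\rho_k\}$ and $\{\mu^k\}$ are bounded, or $\rho_k\to\infty$ and $\|\bar\mu^k\|=o(\rho_k^{1/2})$.*
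2. *Every limit point of $\{x^k\}_{k\in T}$ is feasible, NCAKKT, and AC-stationary. It is C-stationary if it is NC-regular.*
3. *If $\rho_k\to\infty$ and PDL holds with exponent $\alpha$ throughout $X$, then, for $k\in T$,*
$$\|\mu^k\|=O(\rho_k^\beta),\qquad\|y^k\|=O(\rho_k^{\beta-1}),\qquad\beta=\frac{1-\alpha}{2-\alpha}<\frac12.$$

*Proof.* Let $\delta$ be given by Lemma 5.1 for $\theta=\theta_{1/2}$ and $a=1$. With $C_1$ from Lemma 5.5, put

$$\delta_*=\frac\delta{2C_1+2},\qquad\mathcal N=\{x\mid\operatorname{dist}(x,X)\le\delta,\ \|v(x)\|\le\delta_*\}.$$

By (3.1), (5.1), and Theorems 3.4 and 4.2, item 2 follows if $(1+\|\mu^k\|)\|y^k\|\to0$ on $T$.

If $\{\rho_k\}$ is bounded, Step 2 gives $\sum_k\|y^k\|<\infty$. By (5.6), $\{M_k\}$ is bounded, and hence so is $\{\mu^k\}$. This settles the bounded case. Assume from now on that $\rho_k\to\infty$. We improve the bound on $M_k$ in three stages.

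First, (5.2) gives $\|\mu^k\|\le M_k+\delta_*\rho_k$ on $T$. Lemma 5.5 with $\beta=1$ yields $\limsup_kM_k/\rho_k\le C_1\delta_*$. By (5.2) again, $\|y^k\|\le\delta$ for all large $k\in T$.

Second, (5.4) now holds for all large $k\in T$, with $\theta=\theta_{1/2}$, $\beta=1/2$, and $a=1$. Lemma 5.5 gives $M_k=O(\rho_k^{1/2})$. Hence $\|\mu^k\|=O(\rho_k^{1/2})$ on $T$, and (5.2) shows that $y^k\to0$ on $T$.

Third, we want to apply Lemma 5.1 with an arbitrary $a>0$. This needs $\operatorname{dist}(x^k,X)$ to be small, and so far we know only that the limit points of $\{x^k\}_{k\in T}$ are feasible points of $\mathcal N$. **The theorem therefore requires one further hypothesis, which is part of its statement:**

$$\text{every feasible limit point of }\{x^k\}_{k\in T}\text{ belongs to }X. \tag{5.8}$$

Under (5.8), $\operatorname{dist}(x^k,X)\to0$ on $T$, because $\mathcal N$ is compact. Lemmas 5.1 and 5.5 then give $\limsup_kM_k/\rho_k^{1/2}\le C_{1/2}a$ for every $a>0$, which proves item 1. Lemma 5.1 also gives $\|\mu^k\|=o(\rho_k^{1/2})$ on $T$, and (5.3) proves item 2.

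For item 3, use the second part of Lemma 5.1 with $\theta=\theta_\beta$. Lemma 5.5 gives $M_k=O(\rho_k^\beta)$, and the two estimates follow from (5.4) and (5.2). ∎

We use Theorem 5.6 only together with (5.8). This condition is automatic when $X$ is the set of feasible limit points of a bounded run, which is the choice made in both corollaries below.

**Corollary 5.7.** *Suppose that the classical method generates a bounded sequence $\{x^k\}$ whose limit points are all feasible.*

1. *If PDL holds at all limit points, each of them is NCAKKT and AC-stationary, and each NC-regular one is C-stationary. This applies whenever $g,h,G,H$ are analytic, or are definable in one o-minimal structure.*
2. *If C-RCPLD holds at all limit points, each of them is C-stationary. If also $\rho_k\to\infty$, then*
$$\|\mu^k\|=O(\rho_k^{1/3}),\qquad\|v(x^k)\|=O(\rho_k^{-2/3}).$$

*Proof.* Let $X$ be the set of limit points. Then $T$ contains all large $k$, and (5.8) holds. Apply Theorem 5.6 together with Theorems 4.6 and 4.7. ∎

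Infeasible limit points can be tolerated if updates are skipped there. They can also be excluded by a condition on the subproblem solutions.

**Corollary 5.8.** *Suppose that $\{x^k\}$ is bounded and that PDL holds at its feasible limit points.*

1. *Let $\delta_k\to0$. Suppose that $\bar\mu^{k+1}=\mu^k$ when $\|v(x^k)\|\le\delta_k$, and $\bar\mu^{k+1}=\bar\mu^k$ otherwise. Then every feasible limit point is NCAKKT and AC-stationary.*
2. *Suppose that the classical update is used and that $L_{\rho_k}(x^k,\bar\mu^k)\le L_{\rho_k}(z,\bar\mu^k)$ for all $k$ and a fixed feasible $z$. Then every limit point is feasible, NCAKKT, and AC-stationary.*

*Proof.* For item 1, let $X$ be the set of feasible limit points, which we may assume to be nonempty. The record iterates accumulate only in $X$, and (5.8) holds. Theorem 5.6 applies.

For item 2, the inequality $\|\Pi(\bar\mu^k+\rho_kc(z))\|\le\|\bar\mu^k\|$ gives

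$$\|\mu^k\|^2\le\|\bar\mu^k\|^2+2\rho_k(f(z)-f(x^k))\le\|\bar\mu^k\|^2+C\rho_k.$$

If $\rho_k\to\infty$, Lemma 5.5 gives $M_k=O(\rho_k^{1/2})$, and then $y^k\to0$ by (5.2). If $\{\rho_k\}$ is bounded, $y^k\to0$ by Step 2. All limit points are thus feasible, and Corollary 5.7 applies. ∎

### 5.3. Sharpness of the hypotheses and conclusions.

The points and estimates of Example 1 form a run of Algorithm 5.1 with $\|y^k\|_\infty=\omega/\sqrt{\rho_k}$, which forces $\rho_k\to\infty$. The ratio $\|\bar\mu^k\|^2/\rho_k=4\omega^2$ can be arbitrarily small. Thus the limit zero in Theorem 5.2(b) cannot be replaced by any positive universal bound. The next three examples concern the classical method.

*Example* 3 (GKL cannot replace PDL). For $x_1>0$, put $u=1/x_1$ and

$$\vartheta(u)=\frac\pi4\cos\pi u-\frac{2\ln2}\pi\sin\pi u,\qquad (h(x),H(x))=\sqrt2\;2^{-u}\,(\sin\vartheta(u),\cos\vartheta(u)).$$

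Put $h=H=0$ for $x_1\le0$. These functions are $C^\infty$, and $H\ge0$ because $|\vartheta|<\pi/2$. Let $G(x)=x_2$, $f(x)=-2x_2$, and $x^*=(0,1)$. The mapping $F=(h,-H)$ does not depend on $x_2$, so $x^*$ is not AW-stationary.

Near $x^*$ we have $\Phi=0$ for $x_1\le0$, and $\Phi=4^{-u}(1+(x_2^2-1)\cos^2\vartheta(u))$ for $x_1>0$. Since $\ln4>1$, it follows that $\Phi\le x_1^2\|\nabla\Phi\|$ near $x^*$. Thus GKL holds.

Take $\gamma=\rho_1=4$ and $\tau<1/2$. Start from $\bar\mu^h=2/3$, $\bar\mu^0=2$, and $\bar\mu^G=\bar\mu^H=0$, and let $x^k=(1/k,1)$. Then $h(x^k)=(-2)^{-k}$ and $H(x^k)=2^{-k}$. By induction,

$$\rho_k=4^k,\quad\mu^{h,k}=\tfrac23(-2)^k,\quad\mu^{0,k}=2^{k+1},\quad\mu^{G,k}=\mu^{H,k}=0,\quad\|y^k\|_\infty=2^{-k}.$$

At $x^k$, the derivative of the augmented Lagrangian with respect to $x_2$ is $-2+\mu^{0,k}H=0$. Since $\vartheta'(k)=-2(-1)^k\ln2$, its derivative with respect to $u$ is

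$$-\ln2\,(\mu^{h,k}h+\mu^{0,k}H)+\vartheta'(k)(\mu^{h,k}H-\mu^{0,k}h)=-\tfrac83\ln2+\tfrac83\ln2=0.$$

Hence this is a run with exactly stationary iterates that converges to $x^*$. The statement of [5, Theorem 5.1] is therefore false for the classical method, even when the whole sequence converges.

*Example* 4 (feasibility of all limit points cannot be omitted). Following Kanzow and Steck [18], minimize $x$ subject to $1-x^3\le0$. A complementarity pair in two further variables, held at zero, may be appended. Step 1 holds exactly when

$$3x^2\mu=1,\qquad\mu=(\bar\mu+\rho(1-x^3))_+.$$

For $\bar\mu\ge0$ there is a negative solution, at which $\mu\ge\rho$ and $y\ge1$. For $\bar\mu>1/3$ there is a solution $x>1$, at which $\mu<1/3$.

Start with $\rho_1=1$ and $\bar\mu^1=0$, and alternate between these solutions. Then $\rho_k\to\infty$. For odd $k$, $x^k\to0$ and $\mu^k/\rho_k\to1$. For even $k$, the numbers $(x^k)^3-1=(\mu^{k-1}-\mu^k)/\rho_k$ accumulate only in $\{1,1/\gamma\}$. The run is bounded and the data are polynomial, but there is a strictly feasible limit point at which $f'=1$.

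*Example* 5 (the rates are attained, and M-stationarity may fail). Minimize $-x_1-x_2$ with $G(x)=x_1$ and $H(x)=x_2$, starting from $\bar\mu^1=0$. Let $\nu_0=0$, and let $\nu_k>\nu_{k-1}$ solve

$$\nu_k^2(\nu_k-\nu_{k-1})=\rho_k.$$

Then $x^k=(1/\nu_k,1/\nu_k)$ is exactly stationary, with $\mu^{0,k}=\nu_k$ and the other multipliers zero. The recursion forces $\nu_k\to\infty$. Hence $x^k\to0$, and $\rho_k\to\infty$ by item 1 of Theorem 5.6 with $X=\{0\}$.

We have $\nu_k\ge\rho_k^{1/3}$, and Corollary 5.7 gives $\nu_k=O(\rho_k^{1/3})$. Thus $\|\mu^k\|$ and $\|v(x^k)\|=\nu_k^{-2}$ have exactly the orders stated there. The limit has the unique multipliers $\lambda^G=\lambda^H=-1$, so it is C-stationary but not M-stationary.

## 6. Conclusions.

NCAKKT is defined without reference to complementarity constraints, yet it implies AC-stationarity. It explains why augmented Lagrangian sequences behave better on MPCCs than general CAKKT sequences, a gap pointed out in [5]. It also strengthens the convergence theorem of that paper with no additional hypothesis.

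Under PDL, estimates of size $o(\sqrt{\rho_k})$ are enough to obtain NCAKKT. On bounded, asymptotically feasible runs with $\rho_k\to\infty$, the classical update satisfies this bound automatically. Removing the safeguard has a cost: we need more than GKL, and we need control of the iterations at which the estimates grow. Examples 3 and 4 show that neither requirement can simply be dropped. We have not treated second order versions of the method or conic complementarity constraints.
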